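\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hr}{\mathbb{H}_r}
\newcommand{\Ora}{\mathcal{O}}
\newcommand{\tOra}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{A Short Analysis of Nearest Neighbor Search\\ for Hyperbolic Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical data is often represented in hyperbolic space, while most search indexes are built for Euclidean space. Wu and Charikar connected the two. They cut the Poincar\'e ball into shells of multiplicative width $w$, ran a $(1+\eps)$-approximate Euclidean search in the relevant shells, and proved that the result is a $\sqrt{w}(1+\eps)$-approximate hyperbolic nearest neighbor. We give a simpler proof. When error is measured by the hyperbolic sine of half the distance, the whole estimate is a product of two inequalities followed by the convexity of $\sinh$. The same line shows that the additive error is at most $\ln w+2\ln(1+\eps)$, which is optimal for this algorithm. The guarantees for exact Euclidean oracles follow from the same distance formula.
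\end{abstract}

\section{Introduction}
We revisit hyperbolic nearest neighbor search. A finite set $\D$ in hyperbolic space is to be preprocessed so that, for any query $q$, we can report a point of $\D$ whose distance to $q$ is minimum or nearly so. The problem arises whenever one retrieves items from a hyperbolic embedding of hierarchical data, such as those of \cite{NK17}.

Wu and Charikar \cite{WC20} solve it with black box calls to Euclidean search. The body of their paper has three theorems. Theorems 1 and 2 analyze algorithms that need an exact Euclidean oracle. Theorem 3, which we regard as the main one, needs only an approximate oracle, and gives the factor $\sqrt{w}(1+\eps)$ for the spherical shell algorithm. Its proof converts a hyperbolic distance to a Euclidean one and back, arrives at a nested expression in $\arccosh$ and $\cosh$, and bounds that expression by comparing two power series. It also uses, without an argument, that the search reaches the shell of the true nearest neighbor.

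Our aim is to remove the computation and supply the missing step. We rank a point $x$ by $\sinh(d_H(q,x)/2)$, which is a weighted Euclidean distance. On this scale the oracle loses a factor $1+\eps$ and the shell loses a factor $\sqrt w$, and returning to hyperbolic distance loses nothing more. The algorithm, hypotheses and constant are those of \cite{WC20}, and we use none of the results of that paper. We also prove the two theorems on exact oracles, and number all three as in the original.

\section{Related Work}
Other algorithms with guarantees include those of \cite{KL06} for locally doubling Gromov hyperbolic spaces, \cite{KvW24} and \cite{PV24} for fixed dimension, and \cite{DGL26} for hashing in high dimension. These works analyze different data structures. We know of no proof of the shell theorem other than the one in \cite{WC20}, and we keep its plan of comparing the true neighbor with the oracle's answer in the same shell.

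Our ingredients are standard. The half-distance formula and the Euclidean shape of hyperbolic balls are classical \cite{Bea83}, and \cite{XC26} uses the square of our score, up to scaling, to rank candidates in a graph index. Grouping weighted points into geometric classes, with one unweighted structure for each class, appears in \cite{AEW06} for farthest neighbors. That Euclidean distortion controls hyperbolic distortion, both multiplicatively and additively, underlies the dimension reduction of \cite{BM07}; see also \cite[Lemma 13]{DGL26}. Our contribution is to combine these facts into a short and complete analysis.

\section{Problem formulation and proof overview}
Let $\Hr$ be the open unit ball of $\mathbb{R}^r$. Fix a finite nonempty dataset $\D\subset\Hr$ and a query $q\in\Hr$. Let $n^*$ be a point of $\D$ closest to $q$ in the hyperbolic distance $d_H$, and put $d^*=d_H(q,n^*)$. A data point is a \emph{$c$-approximate nearest neighbor} if it is within hyperbolic distance $c\,d^*$ of $q$.

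\subsection{Preliminaries}
Write $\|\cdot\|$ for the Euclidean norm and $h(x)=1-\|x\|^2$. The Poincar\'e distance is given by
\[
\cosh d_H(x,y)=1+\frac{2\|x-y\|^2}{h(x)h(y)}.
\]
Since $\cosh t=1+2\sinh^2(t/2)$, this says that the \emph{score} of $x$ is
\begin{equation}\label{eq:score}
s(x):=\sinh\frac{d_H(q,x)}{2}=\frac{\|q-x\|}{\sqrt{h(q)h(x)}}.
\end{equation}
Squaring, we see that the closed hyperbolic ball of radius $t\ge0$ about $q$ is
\begin{equation}\label{eq:ball}
\B_H(q,t)=\bigl\{x:\ \|q-x\|^2+\lambda\|x\|^2\le\lambda\bigr\},
\qquad \lambda=h(q)\sinh^2(t/2),
\end{equation}
with equality exactly when $d_H(q,x)=t$. In particular, this ball is convex in the Euclidean sense.

\subsection{Overall approach}
The algorithms reach the data through the following oracles.

\begin{definition}[Euclidean oracles]
Given a point $z$ and a finite nonempty set $P$, a $(1+\eps)$-approximate oracle $\tOra(z,P)$ returns some $p\in P$ such that $\|z-p\|\le(1+\eps)\|z-x\|$ for every $x\in P$. An exact oracle $\Ora(z,P)$ does so with $\eps=0$. The query time of an oracle is $\mathcal{T}$ and its storage is $\mathcal{S}$.
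\end{definition}

As in \cite{WC20}, oracles never fail, and running time is charged to oracle calls only. The proofs divide as follows.
\begin{itemize}
\item Theorems \ref{thm:recenter} and \ref{thm:binary} come from completing the square in \eqref{eq:ball}.
\item Theorem \ref{thm:shell}, the main theorem, uses only \eqref{eq:score} and the convexity of \eqref{eq:ball}. A reader interested only in this theorem can go directly to Section \ref{sec:shell}.
\end{itemize}

\section{Recentering with exact Euclidean oracles}
With $\lambda$ as in \eqref{eq:ball}, put $q_t=q/(1+\lambda)$. Then
\[
\|q-x\|^2+\lambda\|x\|^2=(1+\lambda)\|x-q_t\|^2+\frac{\lambda\|q\|^2}{1+\lambda},
\]
so $\B_H(q,t)$ is a Euclidean ball with center $q_t$. This is the point computed by the recentering subroutine of \cite{WC20}, whose appendix contains an equivalent expression. Consequently:
\begin{quote}
$(*)$ If some data point $x$ has $d_H(q,x)\le t$, then so does $\Ora(q_t,\D)$. The same holds with $<$ in place of $\le$.
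\end{quote}

\emph{Recentering-HyperbolicNN} starts from $n_H=\Ora(q,\D)$ and stops at once if $n_H=q$. Otherwise it sets $t=d_H(q,n_H)$ and calls $\Ora(q_t,\D)$. If the answer is at hyperbolic distance $t$ from $q$, it returns $n_H$. If not, the answer becomes $n_H$ and the step is repeated.

\begin{theorem}\label{thm:recenter}
If $\Ora(q,\D)$ has rank $k$ in order of hyperbolic distance from $q$, then Recentering-HyperbolicNN finds an exact hyperbolic nearest neighbor with at most $k+1$ calls, hence in time at most $(k+1)\mathcal{T}$ and storage $\mathcal{S}$.
\end{theorem}

\begin{proof}
By $(*)$, a recentered call strictly improves $n_H$ if $n_H$ is not optimal, and ends the search if it is. There is one initial call, there are at most $k-1$ improvements, and there is at most one final call.
\end{proof}

\subsection{Bounds that do not depend on $k$}
\emph{Binary-Search-HyperbolicNN} also starts from $n_H=\Ora(q,\D)$ and stops if $n_H=q$. Otherwise it sets $R=d_H(q,n_H)$ and takes a lower bound $0<L\le d^*$ (see Appendix \ref{app}). While $R>cL$, it sets $t=\sqrt{RL}$ and calls $p=\Ora(q_t,\D)$. If $d_H(q,p)>t$ it sets $L=t$, and otherwise it sets $n_H=p$ and $R=d_H(q,p)$. Finally it returns $n_H$.

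\begin{theorem}\label{thm:binary}
Let $c>1$, and let $L_0,R_0$ be the initial bounds. Binary-Search-HyperbolicNN finds a $c$-approximate nearest neighbor in at most
$\bigl\lceil\log_2\bigl(\ln(R_0/L_0)/\ln c\bigr)\bigr\rceil$
rounds, or in none if $R_0\le cL_0$. Each round takes time $\mathcal{T}$, and the storage is $\mathcal{S}$.
\end{theorem}

\begin{proof}
By $(*)$, every round preserves $L\le d^*\le d_H(q,n_H)=R$. Every round also at least halves $\ln(R/L)$. Once this quantity is at most $\ln c$, the loop ends with $R\le cL\le c\,d^*$.
\end{proof}

The ceiling is left implicit in \cite{WC20}.

\section{Spherical shells with approximate Euclidean oracles}\label{sec:shell}
Fix a width $w>1$. Give each $x\in\Hr$ the index $j(x)=\lceil-\log_w h(x)\rceil$, and let the \emph{shell} $A_b$ be the set of points of index $b$. Two points $x,y$ of one shell satisfy $h(x)\ge h(y)/w$. Let $N$ be the largest index of a point of $\D\cup\{q\}$.

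To \emph{probe} $A_b$ is to call $\tOra(q,\D\cap A_b)$, or to do nothing if the shell holds no data. At any time, $n_H$ denotes the hyperbolically closest answer received so far, and $K=\B_H(q,d_H(q,n_H))$. Before the first answer, $K=\Hr$. Algorithm \ref{alg:shell} grows a block of consecutive shells until no adjacent shell meets $K$.

\begin{algorithm}[ht]
\caption{\emph{Spherical-Shell-HyperbolicNN} \cite{WC20}}
\label{alg:shell}
\begin{algorithmic}[1]
\REQUIRE query $q$, oracle $\tOra$, dataset $\D$ divided into shells of width $w$
\STATE $I\leftarrow\{j(q)\}$; probe $A_{j(q)}$
\WHILE{$A_b$ meets $K$ for some $b\in\{\min I-1,\ \max I+1\}$ with $0\le b\le N$}
\STATE choose such a $b$, add it to $I$, and probe $A_b$
\ENDWHILE
\STATE \textbf{Return} $n_H$
\end{algorithmic}
\end{algorithm}

The loop runs at most $N$ times. Wu and Charikar specify a rule for choosing $b$ and a numerical intersection test. The proof below works for every rule, and for every test that accepts all shells meeting $K$. Appendix \ref{app} checks that their test does so.

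\begin{theorem}[Main theorem]\label{thm:shell}
Let $c=\sqrt{w}(1+\eps)$. For every dataset, query and $(1+\eps)$-approximate oracle, the output of Spherical-Shell-HyperbolicNN satisfies
\[
d_H(q,n_H)\le c\,d_H(q,n^*).
\]
\end{theorem}

\begin{proof}
The final set $K$ is convex and contains $q$ and $n^*$. By continuity of $h$ along the segment joining them, $K$ meets every shell with index between $j(q)$ and $j(n^*)$. The loop therefore cannot have stopped with $j(n^*)\notin I$.

Let $p$ be the oracle's answer in the shell of $n^*$. Then $\|q-p\|\le(1+\eps)\|q-n^*\|$ and $h(p)\ge h(n^*)/w$, so \eqref{eq:score} gives
\begin{equation}\label{eq:chain}
\sinh\frac{d_H(q,n_H)}{2}\ \le\ s(p)\ \le\ c\,s(n^*)\ =\ c\sinh\frac{d^*}{2}\ \le\ \sinh\frac{c\,d^*}{2}.
\end{equation}
The last step holds because $c\ge1$ and $\sinh$ is convex on $[0,\infty)$ with $\sinh0=0$. Since $\sinh$ is increasing, the theorem follows.
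\end{proof}

The proof gives more than the theorem states. Changing the last step of \eqref{eq:chain} shows that the error stays bounded however far the query is from the data.

\begin{lemma}\label{lem:additive}
The output also satisfies $d_H(q,n_H)\le d^*+2\ln c$. For all $w>1$, $\eps>0$ and $r\ge1$, no smaller additive constant is valid for this algorithm.
\end{lemma}

\begin{proof}
For the bound, end \eqref{eq:chain} with the inequality
\[
c\sinh t\le\tfrac12\bigl(ce^{t}-c^{-1}e^{-t}\bigr)=\sinh(t+\ln c),\qquad t=d^*/2.
\]

For optimality, fix $1<u<w$ and an integer $b\ge1$. Take $x$ and $p$ on opposite rays from the origin with $h(p)=w^{-b}$ and $h(x)=uw^{-b}$, so that both lie in $A_b$. Let $\D=\{x,p\}$, and place $q$ on the segment between them with $\|q-p\|=(1+\eps)\|q-x\|$. The only oracle call may return $p$, and $s(p)=\sqrt{u}(1+\eps)s(x)$. As $b\to\infty$ we have $\|q-x\|\to2/(2+\eps)$ and $h(x)\to0$, so $s(x)\to\infty$. Since $\arcsinh y=\ln(2y)+o(1)$ as $y\to\infty$, the error $d_H(q,p)-d_H(q,x)$ tends to $2\ln(\sqrt{u}(1+\eps))$. Now let $u\to w$.
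\end{proof}

\section{Evaluation}
We compare our proof of Theorem \ref{thm:shell} with the original. Writing $D=d_H(q,p)$, the original bounds $D$ using the outer boundary of the shell and inverts this to bound $\|q-p\|$. It then uses the oracle and the inner boundary to reach
\[
d^*\ge\arccosh\Bigl(1+\frac{\cosh D-1}{c^2}\Bigr).
\]
Finally it expands $\cosh D$ in a power series, replaces $c^{-2}$ by $c^{-2i}$ in the $i$-th term, and sums the new series.

In \eqref{eq:chain}, the conversions are replaced by the single inequality $s(p)\le c\,s(n^*)$. The series also disappears: the fact it establishes is the square of $c\sinh t\le\sinh(ct)$, which is immediate from convexity. The shorter proof also justifies the stopping rule, allows any rule for choosing the next shell, and yields the optimal additive bound of Lemma \ref{lem:additive}, which is not stated in \cite{WC20}.

For Theorems \ref{thm:recenter} and \ref{thm:binary} the gain is smaller. The counting arguments are those of \cite{WC20}. Completing one square replaces both the cited fact about hyperbolic balls and the geometric construction of their centers.

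\section{Conclusion}
In the Poincar\'e ball, hyperbolic distance is an increasing concave function of a weighted Euclidean distance, and it vanishes with that distance. The spherical shell guarantee follows directly from this description, in both its multiplicative and its additive form.

\appendix
\section{Details for the original subroutines}\label{app}
The two checks below confirm that the specific formulas in the pseudocode of \cite{WC20} meet the specifications used above.

\subsection{The intersection test}
The routine \emph{Check-Intersection} accepts every shell while there is no candidate. Otherwise it computes
\[
\rho_\pm=\tanh\frac{d_H(0,q)\pm d_H(q,n_H)}{2}.
\]
It accepts $b\ge j(q)$ if $b\le\lceil-\log_w(1-\rho_+^2)\rceil$. It accepts $b<j(q)$ if $\rho_-\le0$ or $b\ge\lfloor-\log_w(1-\rho_-^2)\rfloor$. The distance formula gives $\|x\|=\tanh(d_H(0,x)/2)$, so by the triangle inequality every $x\in K$ has $\rho_-\le\|x\|\le\rho_+$. As $j(x)$ is nondecreasing in $\|x\|$, every shell meeting $K$ is accepted.

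\subsection{The initial lower bound}
If $q=0$, then $s(x)$ increases with $\|x\|$, and the first exact oracle call already solves the problem. Otherwise let $a=\|q-\Ora(q,\D)\|>0$. The binary search starts from $L_0=d_H(q,y)$, where $y=(1-a/\|q\|)q$. Let $z$ be the point at Euclidean distance $a$ from $q$ on the segment from $q$ to $n^*$. Then $\|q-y\|=\|q-z\|$ and $\|y\|=\bigl|\|q\|-a\bigr|\le\|z\|<1$. Hence $0<s(y)\le s(z)$ by \eqref{eq:score}, and $s(z)\le s(n^*)$ by the convexity of $\B_H(q,d^*)$. Thus $0<L_0\le d^*$.

\end{document}
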